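\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,braket}
\usepackage{algorithm,algorithmic,float}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\bbE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Sample}{\mathsf{Sample}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Res}{\mathsf{Res}}
\newcommand{\Err}{\mathsf{Err}}

\title{Nearly Linear-Size Quantum Circuits for Qsampling and Partition Functions of Bounded-Degree Spin Systems with Bounded Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum simulated annealing prepares coherent encodings of Gibbs distributions (``qsamples'') and estimates their partition functions. On $n$ spins it passes through about $\sqrt n$ temperatures and reflects about an $n$-spin state at each one, so as a circuit it has size at least about $n^{3/2}$. Is this cost inherent in the problems?

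We show that it is not, for permissive spin systems of bounded degree whose nonzero weights are bounded above and below and whose total influence is bounded under every pinning. The last condition is the row-sum form of spectral independence. For such systems we prepare the qsample to error $\eps$ with $\tilde O(n)$ gates, and we estimate the partition function to relative error $\eps$ with $\tilde O(n/\eps^{1-c})$ gates for some $c>0$. Both circuits have depth $\polylog(n/\eps)$ with unrestricted connectivity, and neither uses quantum random access memory. The hidden constants are very large. On bounded-degree graphs the results cover independent sets and the Ising model throughout their uniqueness regimes, matchings at any fixed activity, and colorings with at least $11\Delta/6$ colors.

The main tool is classical. We prove that in these systems any conditional marginal can be sampled exactly by inspecting a constant expected number of vertices.
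\end{abstract}

\section{Introduction}
Sampling from a Gibbs distribution $\Pi$ and estimating its partition function $Z$ are the basic tasks of Markov chain Monte Carlo. Quantum algorithms for them are built around the qsample $\ket\Pi=\sum_x\sqrt{\Pi(x)}\ket x$~\cite{AT}. A quantum walk reflects about this state in $\tilde O(1/\sqrt\delta)$ steps, where $\delta$ is the spectral gap, and such reflections carry a qsample along a slowly varying sequence of temperatures~\cite{WA}.

Harrow and Wei~\cite{HW}, building on~\cite{SVV,Mon}, showed how to find a short sequence adaptively without destroying the state. For a system of $n$ spins their algorithm uses $\tilde O(\sqrt n)$ reflections to prepare $\ket\Pi$ and $\tilde O(n/\eps)$ reflections to estimate $Z$. They applied it to Bayesian inference and to four counting problems: colorings, the Ising model, matchings and independent sets. Cornelissen and Hamoudi~\cite{CH} lowered the second count to $\tilde O(n^{3/4}/\eps)$. The recent product estimator of Zhang~\cite{Zhang} needs only $\tilde O(\sqrt n/\eps)$ reflections once the qsamples are supplied.

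This line of work faces two obstacles. First, the number of temperatures cannot be reduced. Already for $n$ independent bits with energy $\sum_i x_i$ we have $\braket{\Pi_\beta|\Pi_{\beta'}}=e^{-\Theta(n(\beta-\beta')^2)}$ for $\beta,\beta'\in[0,1]$, so a schedule with constant overlaps has length $\Omega(\sqrt n)$. Second, a reflection about $\ket{\Pi_\beta}$ acts on all $n$ spins, so it takes $\Omega(n)$ ordinary gates however few walk steps it uses. Together these put a floor of $n^{3/2}$ gates and depth $\sqrt n$ under annealing. By comparison, in the standard rapid-mixing regimes a classical sample takes only $O(n\log n)$ single-site updates~\cite{CLV21}.

We remove both obstacles by giving up the requirement that consecutive states overlap. Our qsampling circuit has $O(\log^2(n/\eps))$ rounds, each of which runs $n$ small amplitude amplifications side by side. Our counting circuit likewise collects $n$ small phases at once. This works because each of the $n$ subroutines looks at only a few spins, and most of the paper goes into proving that a few are enough.

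\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Problem} & \textbf{This Work} & \textbf{Quantum Annealing} & \textbf{Classical MCMC}\\
\midrule
Qsampling, gates & $\tilde O(n)$ & $n^{3/2}$~\cite{HW} & $\tilde O(n)$ for a sample~\cite{CLV21}\\
Qsampling, depth & $\polylog(n/\eps)$ & $n^{1/2}$~\cite{HW} & \\
Partition function, gates & $\tilde O(n/\eps^{1-c})$ & $n^{3/2}/\eps$~\cite{Zhang} & $\tilde O(n^2/\eps^2)$~\cite{SVV,CLV21}\\
\bottomrule
\end{tabular}
\caption{Costs for the systems of Theorem~\ref{thm:main}. The annealing column drops logarithms and charges only $n$ gates and unit depth per reflection. Classical costs are running times. Throughout, $\tilde O$ hides powers of $\log(n/\eps)$.}
\end{table}

\begin{theorem}[Informal statement of main results]\label{thm:main}
Fix $q,\Delta,b,C$. Consider permissive $q$-spin systems on $n$-vertex graphs of maximum degree $\Delta$, with nonzero weights in $[b,1]$ and total influence at most $C$ under every pinning. There are a constant $c>0$ and quantum circuits of depth $\polylog(n/\eps)$ that take such a system as input and do the following.
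\begin{enumerate}
\item \emph{Qsampling.} Prepare a state within distance $\eps$ of $\ket\Pi$, using $\tilde O(n)$ gates.
\item \emph{Estimating partition functions.} Estimate $Z$ to relative error $\eps$ with probability at least $2/3$, using $\tilde O(n/\eps^{1-c})$ gates.
\end{enumerate}
\end{theorem}

The hypotheses are defined in Section~\ref{sec:sep}, and the formal statements are Theorems~\ref{thm:qsample} and~\ref{thm:count}. Gates act on any one or two qubits, and the counts include all classical processing and all access to the input. The dependence of the size on $n$ is optimal up to logarithms, since the circuit has to read its input.

Bounded total influence says that the correlations between one spin and all the others have a bounded sum. It is the usual way of establishing spectral independence~\cite{ALO,CLV20}. We assume no rate at which correlations decay and nothing about the growth of balls in the graph, so expanders are allowed. Table~\ref{tab:apps} lists applications. For independent sets the result reaches the threshold beyond which the problem is NP-hard.

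\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Problem} & \textbf{Range in which Theorem~\ref{thm:main} applies}\\
\midrule
$q$-colorings & $q\ge 11\Delta/6$\\
Ising model, couplings in $[-J,J]$, bounded fields & $(\Delta-1)\tanh J<1$\\
Matchings with activity $\lambda$ & every $\lambda>0$\\
Independent sets with fugacity $\lambda$ & $0<\lambda<\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^{\Delta}$\\
\bottomrule
\end{tabular}
\caption{\label{tab:apps}Applications. The degree bound $\Delta\ge3$ and the model parameters are fixed.}
\end{table}

Section~\ref{sec:sep} shows that every vertex can be cut off from the rest of the graph by pinning a bounded set of vertices that barely influence it. Section~\ref{sec:circuits} builds the two circuits from a local procedure for marginals, and Section~\ref{sec:local} constructs that procedure. Section~\ref{sec:discuss} gives applications, classical consequences and limitations.

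\subsection{Related Work}
\begin{itemize}
\item \textbf{Annealing with quantum memory}: If a single-site walk step is charged $\polylog n$, as it can be with quantum random access gates, then a reflection costs $\tilde O(\sqrt n)$. The reflection counts above then become $\tilde O(n)$ and $\tilde O(n/\eps)$ operations. Against that model our gains are the depth, the exponent of $\eps$, and the removal of the memory assumption. Annealing has also been combined with data structures to qsample spanning trees~\cite{HTS}.

\item \textbf{Lattices}: Ge, Moln\'ar and Cirac~\cite{GMC} obtain nearly linear size and polylogarithmic depth on finite-dimensional lattices under a uniform gap condition. They rely on balls of polylogarithmic radius having polylogarithmic volume, which fails on general bounded-degree graphs.

\item \textbf{Direct generation}: Zalka~\cite{Zalka} and Grover and Rudolph~\cite{GR} build a qsample one variable at a time from conditional marginals. Our circuit is a parallel version of this. Its erasure step is quantum rejection sampling~\cite{ORR} run backwards.

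\item \textbf{Local sampling}: Anand and Jerrum~\cite{AJ} sample a marginal exactly in constant expected time, assuming strong spatial mixing and subexponential growth. Local samplers on general graphs are given in~\cite{LWY,CCLZ} for parameter ranges that stop short of the uniqueness threshold. They lead to subquadratic classical counting in restricted regimes~\cite{AFFGW,CCLZ}.

\item \textbf{Deterministic counting}: Chen, Feng, Guo, Zhang and Zou~\cite{CFGZZ} compute marginals by a contracting recursion that pins a sphere in random order. They assume coupling independence, which implies bounded total influence. Their recursion is the closest precursor of Sections~\ref{sec:sep} and~\ref{sec:local}. It takes polynomial time per marginal to reach the accuracy that we need in polylogarithmic time.
\end{itemize}

\subsection{Technical Overview}
\subsubsection{From Bounded Influence to Local Estimators}
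The marginal at a vertex $v$ is a polynomial in the conditional marginals of any set of vertices that surrounds $v$. We show that the set can be chosen to have bounded size and to make the gradient of this polynomial small in $\ell_1$ norm. Iterating the polynomial then converges geometrically, but reaching accuracy $1/n$ in this way takes polynomial time.

Instead we compute each marginal only to a small constant accuracy $\eta$ and rewrite the identity in terms of the errors, measured in units of $\eta$. The linear terms keep their small coefficients, while a term of degree $j$ is multiplied by $\eta^{j-1}$. The absolute values of all the coefficients now sum to less than one, so they can be read as probabilities. Picking one monomial at random and recursing on its variables gives a subcritical branching process with exactly the right mean.

\subsubsection{From Local Estimators to Shallow Circuits}
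A sorting network lets $n$ local procedures read a common table at a total cost of $\tilde O(n)$ gates per read~\cite{Beals}. For counting, $\ln Z$ is a known quantity minus a sum of $n$ logarithms of marginals. We turn each into a phase and accumulate all the phases on one qubit. Zhang~\cite{Zhang} accumulates phases across temperatures in a similar way.

For qsampling we assign the spins in sparse random batches, with the random seeds in superposition. Dependencies inside a batch die out quickly, so the batch can be sampled in parallel. The seeds then have to be erased. Once the spins have been written down the seeds are in a product state, and each factor can be erased separately.

\section{Existence of Low-Influence Separators}\label{sec:sep}
Fix integers $q,\Delta\ge2$ and reals $b\in(0,1]$, $C\ge1$. A \emph{spin system} consists of a graph $G=(V,E)$ with $V=\{1,\dots,n\}$ and maximum degree at most $\Delta$, together with weights $\lambda_v(a)$ and $A_{uv}(a,a')$ in $\{0\}\cup[b,1]$ for spins $a,a'\in[q]$. It defines
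\[
w(x)=\prod_{v\in V}\lambda_v(x_v)\prod_{uv\in E}A_{uv}(x_u,x_v),\qquad Z=\sum_{x\in[q]^V}w(x),\qquad \Pi(x)=\frac{w(x)}Z .
\]
The input consists of adjacency lists and rational weights with $O(\log(n/\eps))$ bits. The system is \emph{permissive} if, for every $v$ and every assignment to its neighbors, some spin at $v$ makes all factors involving $v$ nonzero.

A \emph{pinning} $\tau$ assigns spins to a subset of $V$ so that all factors inside the subset are nonzero. The other vertices are \emph{free}. In a permissive system a pinning extends greedily to a configuration of positive weight, so the conditional distribution $\Pi^\tau$ is defined. A spin $a$ is \emph{allowed} at a free vertex $v$ if $\tau+(v,a)$ is again a pinning. Write $p(\tau,v,a)=\Pi^\tau(x_v=a)$ and
\[
\Psi^\tau(v,u)=\max_{a,a'}\bigl|\Cov_{\Pi^\tau}(1[x_v=a],\,1[x_u=a'])\bigr| .
\]
The system has \emph{total influence at most $C$} if
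\begin{equation}\label{eq:infl}
\sum_{u\in V}\Psi^\tau(v,u)\le C\qquad\text{for all pinnings $\tau$ and all $v\in V$.}
\end{equation}
We call a permissive system satisfying~\eqref{eq:infl} \emph{admissible}. Systems below are admissible unless we say otherwise, and a \emph{constant} depends only on $q,\Delta,b,C$. The ball of radius $R$ around $v$ in $G$ is $B_R(v)$.

\begin{lemma}\label{lem:p0}
Every allowed spin has $p(\tau,v,a)\ge p_0:=b^{(\Delta+1)^2}q^{-(\Delta+1)}$. Moreover, if $u\ne v$ is free and $a'$ is allowed at $u$, then for every $a$,
\begin{equation}\label{eq:step}
|p(\tau+(u,a'),v,a)-p(\tau,v,a)|\le\Psi^\tau(v,u)/p_0 .
\end{equation}
\end{lemma}
\begin{proof}
Take a configuration of positive weight extending $\tau$. Set $x_v=a$, and then give each free neighbor of $v$ in turn a spin compatible with its current neighbors. The result has positive weight. This map changes at most $(\Delta+1)^2$ factors and is at most $q^{\Delta+1}$-to-one, which proves the first claim. The difference in~\eqref{eq:step} equals $\Cov_{\Pi^\tau}(1[x_v=a],1[x_u=a'])/p(\tau,u,a')$.
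\end{proof}

Condition~\eqref{eq:infl} does not mention distances. The next lemma, proved in Appendix~\ref{app:tail}, shows that it nevertheless forces the influence to be concentrated near $v$.

\begin{lemma}\label{lem:tail}
For every $\alpha>0$ there is an integer $R\ge1$, depending only on $\alpha,q,\Delta,b,C$, such that $\sum_{u\notin B_R(v)}\Psi^\tau(v,u)\le\alpha$ for all $\tau$ and $v$.
\end{lemma}

Given $\tau$, a free vertex $v$ and a radius $R$, let $U$ be the set of free vertices in the annulus $B_{2R}(v)\setminus B_R(v)$. A sequence $u_1,\dots,u_m$ of distinct vertices of $U$, possibly empty, is a \emph{separator} if, once these vertices are pinned, no path of free vertices leads from $v$ out of $B_{2R}(v)$. Any ordering of all of $U$ is a separator. After a separator has been pinned, the marginal at $v$ can be computed exactly by enumeration inside $B_{2R+1}(v)$. For a configuration $x$ of positive weight extending $\tau$, define
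\[
\mathrm{cost}(u_1,\dots,u_m;x)=\sum_{i=1}^m\Psi^{\tau_{i-1}}(v,u_i),\qquad \tau_i=\tau+(u_1,x_{u_1})+\dots+(u_i,x_{u_i}).
\]

\begin{theorem}\label{thm:sep}
For every $\kappa>0$ there is a radius $R=R(\kappa)$, depending only on $\kappa,q,\Delta,b,C$, with the following property for all $\tau,v,x$. If $U$ is ordered uniformly at random, then the shortest prefix that is a separator has expected cost at most $\kappa$.
\end{theorem}
\begin{proof}
Take $R$ from Lemma~\ref{lem:tail} with $\alpha=\kappa/(1+2\ln\Delta)$. Generate the order by giving the vertices of $U$ independent exponential clocks of rate one, and pin $u$ to $x_u$ when its clock rings. Let $T$ be the first time at which the newly pinned vertices form a separator.

If $T>s$, then at time $s$ some free path crosses the annulus. It contains a self-avoiding path of $R$ vertices of $U$ that starts at distance $R+1$ from $v$. There are at most $\Delta^{R+1}\Delta^{R-1}$ such paths, so $\Pr[T>s]\le\Delta^{2R}e^{-sR}$. Hence $\bbE T\le 2\ln\Delta+1$.

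Up to time $T$, each remaining $u\in U$ is pinned at rate one, and when this happens the cost increases by the current value of $\Psi(v,u)$. By Lemma~\ref{lem:tail} these values sum to at most $\alpha$ at every moment. The expected cost is therefore at most $\alpha\bbE T\le\kappa$.
\end{proof}

\begin{corollary}\label{cor:sep}
Let $R=R(\kappa)$.
\begin{enumerate}
\item[(a)] A number $\hat p\in[0,1]$ with $|\hat p-p(\tau,v,a)|\le\kappa/p_0$ can be computed deterministically from the restriction of the system and of $\tau$ to $B_{2R+1}(v)$.
\item[(b)] Some separator satisfies $\bbE_{x\sim\Pi^\tau}\mathrm{cost}(u_1,\dots,u_m;x)\le\kappa$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), extend $\tau$ greedily to $U$, and let $x$ be any extension of the result with positive weight. Let $\hat p$ be the average of $p(\tau_m,v,a)$ over all orderings of $U$, where $m$ is the length of the shortest separating prefix. This uses only the values of $x$ on $U$. Summing~\eqref{eq:step} along the prefix and applying Theorem~\ref{thm:sep} bounds the error. For (b), average Theorem~\ref{thm:sep} over $x$. Whether a sequence is a separator does not depend on $x$, so some fixed ordering does at least as well as the average.
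\end{proof}

\section{Construction of the Circuits and Quantum Algorithm Details}\label{sec:circuits}
A \emph{query} is a triple $I=(\tau,v,a)$ with $v$ free and $a$ allowed, and we write $p_I=p(\tau,v,a)$. Our classical procedures have random access to the system and to $\tau$, and they may keep a private list of further pinned spins. A \emph{local step} inspects one ball of constant radius, does a constant amount of exact rational arithmetic, makes one random choice among constantly many options, and adds constantly many entries to the list.

\begin{theorem}[Local estimation of marginals]\label{thm:local}
For admissible systems there are constants $D\ge2$ and $0<\eta\le p_0/4$ such that the following hold for all $\zeta\in(0,1/2)$.
\begin{enumerate}
\item[(a)] A procedure $\Sample(\tau,v)$ returns each spin $a$ with probability exactly $p(\tau,v,a)$. Except with probability $\zeta$ it takes $O(\log(1/\zeta))$ local steps.
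\item[(b)] For every $k\ge0$ there are a number $p_I^{(k)}$ and a procedure $\Err_k(I)$ with values in $\{0,\pm1\}$ such that
\[
p_I=p_I^{(k)}+\eta\,3^{-k}\,\bbE[\Err_k(I)].
\]
Except with probability $\zeta$ the procedure takes $O(k+\log(1/\zeta))$ local steps. The number $p_I^{(k)}$ is computed to accuracy $\zeta$ by a deterministic recursion of depth $k$ and branching at most $D$, with one local step per node and intermediate values of $O(\log(1/\zeta))$ bits.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:local}. Inside circuits we use \emph{truncated} procedures. These stop at the step bound of the theorem and round the probabilities of their random choices to $O(\log((k+2)/\zeta))$ bits. A truncated procedure is a deterministic function of a uniformly random seed. After adjusting constants, its output is within total variation distance $\zeta$ of the ideal output. If $\Sample$ is stopped early it returns the least allowed spin, so it always returns an allowed spin.

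We need three standard tools. The first replaces quantum random access memory.

\begin{lemma}[Parallel lookup; see Beals et al.~\cite{Beals}]\label{lem:batch}
Suppose that $m$ deterministic procedures each run in time $t$, on a private input of at most $t$ bits, with read-only random access to a common table of $N$ bits. The unitary that XORs their outputs into $m$ separate registers has a circuit with $(N+m)\poly(t,\log Nm)$ gates and depth $\poly(t,\log Nm)$.
\end{lemma}
\begin{proof}
Run the procedures in lockstep. To serve one read for each of them, sort the $m$ requests together with the $N$ table entries by address, using a sorting network. Copy each entry to the requests that follow it by a parallel prefix computation, and sort back. This gives a Boolean circuit of the stated size and depth. Make it reversible, copy out the answers and uncompute.
\end{proof}

\begin{theorem}[Fixed-point amplification; Gily\'en, Su, Low and Wiebe~\cite{GSLW}]\label{thm:fixed}
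Let $W$ be a unitary and $P$ a projector with $PW\ket0=a\ket g$, where $\ket g$ is a unit vector and $a\ge a_0>0$. There is a circuit that maps $\ket0$ to a vector within norm $\zeta$ of $\ket g$. It has one extra ancilla and consists of $O(a_0^{-1}\log(1/\zeta))$ uses of $W$, $W^\dagger$, NOT gates controlled on $P$ or on $\ket0\bra0$, and one-qubit gates, in a sequence that depends only on $a_0$ and $\zeta$.
\end{theorem}

\begin{theorem}[Probability to phase; Gily\'en, Arunachalam and Wiebe~\cite{GAW}]\label{thm:phase}
Suppose that a unitary $W$, controlled on a basis state $\ket y$, prepares from $\ket0$ a state whose first qubit equals $1$ with probability $f(y)$. Then $\ket y\ket0\mapsto e^{if(y)}\ket y\ket0$ can be implemented to error $\zeta$ by a fixed circuit with $O(\log(1/\zeta))$ controlled uses of $W$ and $W^\dagger$. The other gates act only on the workspace, and their number is polynomial in its size and in $\log(1/\zeta)$.
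\end{theorem}

In both theorems the sequence of calls is fixed in advance. Many instances can therefore run in lockstep, with each layer of calls served by Lemma~\ref{lem:batch}. For a fixed basis state of the table the instances act on disjoint registers, so their errors at worst add. The table is never modified, so the same bound holds when it is in superposition.

\subsection{Qsampling}
Let $\zeta=(\eps/n)^{O(1)}$ be sufficiently small. Write $\Sample(\tau,v;\xi)$ for the truncated sampler with seed $\xi$, and $\tilde p(\tau,v,\cdot)$ for its output distribution. It inspects $\tau$ at no more than $Q=O(\log(1/\zeta))$ vertices, and $\tilde p\ge p_0/2$ on allowed spins. Choose a power of two $\theta\in[1/(16Q),1/(8Q)]$, and put
\[
\ell=\lceil\theta^{-1}\ln(n/\zeta)\rceil=O(\log^2(n/\eps)),\qquad K=\lceil\log_2(1/\zeta)\rceil .
\]
For $v\in V$ and $j\le\ell$, let the \emph{label} $h_{v,j}$ be the AND of $\log_2(1/\theta)$ fresh uniform bits. The \emph{batch} $V_j$ consists of the vertices whose first label equal to $1$ is the $j$th. The batches cover $V$ except with probability $\zeta$. Order the vertices by batch, and within a batch by index, and write $x_{\prec v}$ for the spins that precede $v$. The sequential sampler sets
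\begin{equation}\label{eq:seq}
x_v=\Sample(x_{\prec v},v;\xi_v).
\end{equation}

Once the spins of earlier batches are known, we evaluate~\eqref{eq:seq} for $v\in V_j$ lazily, as in the local algorithms of~\cite{NO}. The procedure $\Eval(v)$ runs $\Sample$ with seed $\xi_v$ and answers an inspection of a vertex $u$ as follows. If $u$ is in an earlier batch, it reads $x_u$. If $u\in V_j$ and $u<v$, it calls $\Eval(u)$, reusing the answer if it has already been computed. Otherwise it reports that $u$ is free. The top-level call \emph{aborts} if it would evaluate more than $K$ distinct vertices. It therefore runs in time $\polylog(n/\eps)$, and unless it aborts it returns the value in~\eqref{eq:seq}.

\begin{lemma}\label{lem:abort}
Fix all seeds, all labels $h_{u,i}$ with $i<j$, and the spins of the earlier batches. Conditioned on $v\in V_j$, the call $\Eval(v)$ aborts with probability at most $\zeta$.
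\end{lemma}
\begin{proof}
For $u\neq v$, reveal $h_{u,j}$ only when $u$ is first inspected. The revealed labels are independent, and each equals $1$ with probability $\theta$. Before a $(K+1)$st vertex is needed, at most $KQ$ labels have been revealed, and at least $K$ of them must equal $1$. This has probability at most $\binom{KQ}K\theta^K\le(eQ\theta)^K\le2^{-K}$.
\end{proof}

\begin{algorithm}[H]
\caption{Qsampling in batches.}\label{alg:qsample}
\textbf{Input:} An admissible system and $\eps\in(0,1/2)$.\\
\textbf{Output:} A state within distance $\eps$ of $\ket\Pi$.
\begin{algorithmic}[1]
\STATE Apply Hadamard gates to the bits that generate the labels.
\FOR{$j=1$ to $\ell$}
\STATE Apply Hadamard gates to all seed registers $\xi_v$.
\STATE For all $v\in V_j$ in parallel, compute $\Eval(v)$ and swap it into the empty spin register $x_v$.
\STATE For $v\in V_j$, call $\xi_v$ \emph{good} if $\Sample(x_{\prec v},v;\xi_v)=x_v$. For other $v$, call every seed good.
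\STATE For all $v$ in parallel, apply the inverse of the circuit of Theorem~\ref{thm:fixed} that prepares the uniform superposition of good seeds.
\ENDFOR
\STATE Apply Hadamard gates to the label bits and return the spin registers.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Qsampling]\label{thm:qsample}
For every admissible system, Algorithm~\ref{alg:qsample} produces a state within distance $\eps$ of $\ket\Pi\ket0$, where $\ket0$ is the state of all workspace. It has $n\polylog(n/\eps)$ gates and depth $\polylog(n/\eps)$.
\end{theorem}
\begin{proof}
Let $h$ denote the string of label bits. For an assignment $x$ to $V_1\cup\dots\cup V_j$, put $\tilde\Pi_{h,j}(x)=\prod_v\tilde p(x_{\prec v},v,x_v)$, with the product over the assigned vertices. The ideal state after round $j$ is
\[
\ket{\Phi_j}=\sum_h\sqrt{\Pr[h]}\,\ket h\sum_x\sqrt{\tilde\Pi_{h,j}(x)}\,\ket x,
\]
with all other registers zero. Line 1 prepares $\ket{\Phi_0}$. We show that round $j$ maps $\ket{\Phi_{j-1}}$ close to $\ket{\Phi_j}$.

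In the distribution obtained by measuring the state after line 3, the labels $h_{u,j}$ are independent of the seeds, the earlier labels and the earlier spins. By Lemma~\ref{lem:abort}, the basis states on which some call aborts have total probability at most $n\zeta$. Replacing line 4 by the exact map~\eqref{eq:seq} therefore changes the state by at most $2\sqrt{n\zeta}$.

Now fix $h$ and the spins $x$ on $V_1\cup\dots\cup V_j$. By induction along the order, a tuple of seeds produces $x$ on $V_j$ if and only if every $\xi_v$ is good. Goodness of $\xi_v$ depends only on $h$, $x$ and $\xi_v$, so the set of such tuples is a product set. The state after the exact map is thus
\[
\sum_h\sqrt{\Pr[h]}\,\ket h\sum_x\sqrt{\tilde\Pi_{h,j}(x)}\,\ket x\bigotimes_v\ket{g_v(h,x)},
\]
where $\ket{g_v(h,x)}$ is the uniform superposition of the good seeds at $v$. For every $x$ that occurs, at least a $p_0/2$ fraction of the seeds at each vertex are good. Theorem~\ref{thm:fixed} applies with $W$ a layer of Hadamard gates and $a_0=\sqrt{p_0/2}$. Its guarantee is in norm, so no $x$-dependent phase is left behind. Line 6 maps the displayed state to within $n\zeta$ of $\ket{\Phi_j}$.

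If the batches cover $V$, then $\tilde\Pi_{h,\ell}$ is within total variation distance $n\zeta$ of $\Pi$, by the chain rule. The two qsamples are then within $\sqrt{2n\zeta}$. So $\ket{\Phi_\ell}$ is close to the product of the uniform label state with $\ket\Pi$, and the last line resets the labels. The total error is at most
\[
\ell\,(2\sqrt{n\zeta}+n\zeta)+\sqrt{2n\zeta}+2\sqrt\zeta\le\eps .
\]

Each round uses Lemma~\ref{lem:batch} once for line 4, with the seeds included in the table. It uses it $O(\log(1/\zeta))$ more times for the goodness tests, with each seed as a private input. Every use has $m=n$, $N=\tilde O(n)$ and $t=\polylog(n/\eps)$. This gives the size and depth.
\end{proof}

\subsection{Counting Problems}
Let $x$ be any configuration of positive weight. Let $I_v$ be the query that pins $1,\dots,v-1$ according to $x$ and asks for the spin $x_v$ at $v$. Abbreviate $p_v=p_{I_v}$ and $p_v^{(k)}=p_{I_v}^{(k)}$. Since $\Pi(x)=\prod_vp_v$,
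\begin{equation}\label{eq:lnZ}
\ln Z=\ln w(x)-\sum_v\ln p_v^{(k)}-3^{-k}\Theta,\qquad \Theta=\sum_v3^k\ln\frac{p_v}{p_v^{(k)}} .
\end{equation}

Each term of $\Theta$ is the mean of a bounded local estimator. To see this, put $e_v=\bbE[\Err_k(I_v)]$ and $\alpha_v=\eta3^{-k}/p_v^{(k)}$. We have $p_v^{(k)}\ge p_0-\eta\ge3\eta$, so $\alpha_v\le3^{-k-1}$ and
\[
3^k\ln\frac{p_v}{p_v^{(k)}}=3^k\ln(1+\alpha_ve_v)=\sum_{j\ge1}(-1)^{j+1}\frac{3^k\alpha_v^j}j\,e_v^j .
\]
The $j$th coefficient has absolute value at most $3^{-j}$. Define $Y_v$ by choosing $j$ with probability equal to that absolute value, and returning $(-1)^{j+1}$ times the product of $j$ independent runs of $\Err_k(I_v)$. With the remaining probability let $Y_v=0$. Then $Y_v\in\{0,\pm1\}$ and $\Theta=\sum_v\bbE Y_v$. In particular $|\Theta|\le n/2$.

\begin{algorithm}[H]
\caption{Estimating the partition function.}\label{alg:count}
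\textbf{Input:} An admissible system and $\eps\in(0,1/2)$.\\
\textbf{Output:} An estimate of $\ln Z$.
\begin{algorithmic}[1]
\STATE Obtain $x$ by measuring the output of Algorithm~\ref{alg:qsample}, run with error $1/100$.
\STATE Set $k=\lfloor\log_{3D}(1/\eps)\rfloor$ and compute $p_v^{(k)}$ for every $v$.
\STATE Let $t_{\max}$ be the least power of two that is at least $\max(1,\,4\cdot3^{-k}/\eps)$.
\FOR{every power of two $t\in[1/(2n),t_{\max}]$, in parallel}
\STATE Prepare $O(\log(n/\eps))$ copies of $(\ket0+e^{it\Theta/2}\ket1)/\sqrt2$.
\STATE Measure them in the $X$ and $Y$ bases to find $t\Theta/2$ modulo $2\pi$ to within $1/2$.
\ENDFOR
\STATE Combine these values into an estimate of $\Theta$ and evaluate~\eqref{eq:lnZ}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Estimating partition functions]\label{thm:count}
Let $c=\ln3/\ln(3D)$. For every admissible system, Algorithm~\ref{alg:count} outputs $\ln\tilde Z$ such that $\Pr[|\tilde Z-Z|\le\eps Z]\ge2/3$. It has $n\,\eps^{-(1-c)}\polylog(n/\eps)$ gates and depth $\polylog(n/\eps)$.
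\end{theorem}
\begin{proof}
Line 1 yields a configuration of positive weight with probability at least $0.99$. For line 2, assign a processor to each of the $O(nD^k)$ nodes of the recursion trees. Each processor reconstructs its query by following its path from the root, using Lemma~\ref{lem:batch}. The values are then passed upward in $k$ layers. This takes $\tilde O(nD^k)$ gates and polylogarithmic depth.

Truncate $Y_v$, including the choice of $j$, so that it runs in time $\polylog(n/\eps)$ given $p_v^{(k)}$ and has bias at most $\zeta=(\eps/n)^{O(1)}$. For line 5, start with a qubit $z$ in the state $\ket+$. Use $\max(1,t)$ workers for each vertex, and give each worker a copy of $z$ through a tree of CNOT gates. A worker for $v$ runs $Y_v$ and then flips a coin that equals $1$ with probability $(1+z\min(1,t)Y_v)/2$. With its seed in uniform superposition, this is a unitary of the kind required by Theorem~\ref{thm:phase}. Apply that theorem to all workers in lockstep and undo the CNOT tree. The branch $z=1$ gains the phase
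\[
\max(1,t)\sum_v\min(1,t)\,\bbE Y_v/2=t\Theta/2
\]
relative to the branch $z=0$. The error is $O(nt_{\max}\zeta)$ per copy, which is negligible for a suitable $\zeta$.

By Hoeffding's inequality, all estimates in line 6 succeed with probability at least $0.9$. We combine them as in Kitaev's phase estimation~\cite{Kitaev}. The smallest $t$ is at most $1/n$, so $|t\Theta/2|\le1/4$, and line 6 determines this real number to within $1/2$. If $t\Theta/2$ is known to within $1/2$, then $t\Theta$ is known to within $1$, and the estimate modulo $2\pi$ for $2t$ improves this to $1/2$. At the end $\Theta$ is known to within $1/t_{\max}$, which contributes at most $\eps/4$ to the error in~\eqref{eq:lnZ}. The other $O(n)$ logarithms in~\eqref{eq:lnZ} are computed in parallel and summed to accuracy $\eps/4$. Thus $|\ln\tilde Z-\ln Z|\le\eps/2$, which gives the claimed relative error.

The circuit has polylogarithmic depth and $\tilde O(nD^k+nt_{\max})$ gates. By the choice of $k$, both $D^k$ and $t_{\max}$ are $O(\eps^{-(1-c)})$.
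\end{proof}

\section{Local Estimation of Marginals}\label{sec:local}
It remains to prove Theorem~\ref{thm:local}. We first derive an exact identity for the errors of the approximations in Corollary~\ref{cor:sep}.

\begin{lemma}\label{lem:poly}
There are constants $D\ge2$ and $0<\eta\le p_0/4$ with the following property. From a query $I$, one deterministic local step computes a number $\hat p_I\in[0,1]$, a list of at most $D$ queries called the children of $I$, and a coefficient $f_{I,S}$ for each set $S$ of children. The residuals $r_I=(p_I-\hat p_I)/\eta$ satisfy $|r_I|\le1/8$ and
\begin{equation}\label{eq:fix}
r_I=\sum_Sf_{I,S}\prod_{J\in S}r_J,
\end{equation}
and the coefficients satisfy
\begin{equation}\label{eq:coef}
|f_{I,\emptyset}|\le\frac16,\qquad\sum_{S\ne\emptyset}(2^{|S|}-1)\,|f_{I,S}|\le\frac13 .
\end{equation}
\end{lemma}
\begin{proof}
Let $I=(\tau,v,a)$, and let $R=R(\kappa)$ with $\kappa=p_0/(16q)$.

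\emph{A polynomial for each separator.} A separator $u_1,\dots,u_m$ at radius $R$ defines a tree. Its nodes at depth $i$ are the pinnings that extend $\tau$ to $u_1,\dots,u_i$. For a node $\sigma$ at depth $i-1<m$, let $s_\sigma$ be the least spin allowed at $u_i$. Introduce a variable $y_{\sigma,s}$ for each other allowed spin $s$. Give the edge from $\sigma$ to $\sigma+(u_i,s)$ the weight $y_{\sigma,s}$ if $s\ne s_\sigma$, and the weight $1-\sum_{s'\ne s_\sigma}y_{\sigma,s'}$ if $s=s_\sigma$. Define
\[
P(y)=\sum_{\text{leaves }\rho}p(\rho,v,a)\prod_{\text{edges above }\rho}\text{weight}.
\]
This polynomial is multilinear. Its coefficients can be computed locally, because $v$ is separated at each leaf.

Let $y^*$ be the point with $y^*_{\sigma,s}=p(\sigma,u_i,s)$. By the law of total probability, $P(y^*)=p_I$ and
\[
\frac{\partial P}{\partial y_{\sigma,s}}(y^*)=\Pi^\tau(\sigma)\,\bigl[p(\sigma+(u_i,s),v,a)-p(\sigma+(u_i,s_\sigma),v,a)\bigr].
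\]
By~\eqref{eq:step}, the bracket is at most $2\Psi^\sigma(v,u_i)/p_0$ in absolute value. For the separator of Corollary~\ref{cor:sep}(b), summing over $i$, $\sigma$ and $s$ gives
\begin{equation}\label{eq:grad}
\|\nabla P(y^*)\|_1\le2q\kappa/p_0=1/8 .
\end{equation}

\emph{Choice of $\eta$.} For every separator at radius $R$, the number of variables is at most some constant $D\ge2$. Expand $P(y+z)=\sum_SP_S(y)\prod_{J\in S}z_J$. The leaf values lie in $[0,1]$, so there is a constant $M$ such that $\sum_S2^{|S|}|P_S(y)|\le M$ for all these separators and all $y$ in the unit cube. Having fixed $R$, $D$ and $M$, choose a rational $\eta>0$ with $\eta\le\min(p_0/4,\,1/(8M))$. Define $\hat p_J$ for every query $J$ by Corollary~\ref{cor:sep}(a), using the second radius $R(p_0\eta/8)$. Then $|r_J|\le1/8$.

\emph{Choice of the separator.} Let $\hat y$ be obtained from $y^*$ by replacing each marginal with its approximation. Then
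\[
\|\nabla P(\hat y)-\nabla P(y^*)\|_1\le\sum_{|S|\ge2}|S|\,|P_S(y^*)|\,(\eta/8)^{|S|-1}\le M\eta/8\le1/64 .
\]
By~\eqref{eq:grad}, some separator has $\|\nabla P(\hat y)\|_1\le1/6$. This condition can be tested locally, and there are only constantly many separators. Take the first one that passes. The children of $I$ are the queries $(\sigma,u_i,s)$ that index its variables.

\emph{The identity.} Let $f_{I,S}$ be the coefficients of the polynomial $z\mapsto(P(\hat y+\eta z)-\hat p_I)/\eta$. Substituting the residuals of the children gives $(P(y^*)-\hat p_I)/\eta=r_I$, which is~\eqref{eq:fix}. For $S\ne\emptyset$ we have $f_{I,S}=\eta^{|S|-1}P_S(\hat y)$, so the sum in~\eqref{eq:coef} is at most $1/6+M\eta\le1/3$. Finally,~\eqref{eq:fix} gives $|f_{I,\emptyset}|\le\frac18+\frac13\cdot\frac18=\frac16$.
\end{proof}

By~\eqref{eq:coef}, $\sum_S|f_{I,S}|\le1/2$. We can therefore solve~\eqref{eq:fix} by a branching process, a device familiar from McKean's treatment of nonlinear equations~\cite{McKean} and from Bernoulli factories~\cite{KO}.

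\begin{algorithm}[H]
\caption{The procedure $\Res(I)$.}
\textbf{Input:} A query $I$.\\
\textbf{Output:} A value in $\{0,\pm1\}$ with mean $r_I$.
\begin{algorithmic}[1]
\STATE Compute the children and coefficients of $I$ as in Lemma~\ref{lem:poly}.
\STATE Choose a set $S$ with probability $|f_{I,S}|$. With the remaining probability, return $0$.
\STATE Return $\sgn(f_{I,S})\prod_{J\in S}\Res(J)$, using independent recursive calls.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\Res_0$ return $0$ without taking a step, and let $\Res_k$ be the same as $\Res$ except that its recursive calls go to $\Res_{k-1}$. The means $r_I^{(k)}=\bbE[\Res_k(I)]$ lie in $[-1/2,1/2]$ and satisfy
\begin{equation}\label{eq:iter}
r_I^{(0)}=0,\qquad r_I^{(k)}=\sum_Sf_{I,S}\prod_{J\in S}r_J^{(k-1)} .
\end{equation}

\emph{Running time.} Let $T_k(I)$ be the number of local steps taken by $\Res_k(I)$. We claim that $\bbE(3/2)^{T_k(I)}\le2$ for all $I$. This holds for $k=0$, and by induction and~\eqref{eq:coef},
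\[
\bbE(3/2)^{T_k(I)}\le\frac32\Bigl(1+\sum_S|f_{I,S}|(2^{|S|}-1)\Bigr)\le2 .
\]
By monotone convergence the number $T$ of steps taken by $\Res(I)$ also satisfies $\bbE(3/2)^T\le2$. Hence any $m$ successive calls to $\Res$ or $\Res_k$ take $O(m+\log(1/\zeta))$ steps in total, except with probability $\zeta$.

\emph{The mean.} Order the children of $I$. Subtracting~\eqref{eq:iter} from~\eqref{eq:fix} and telescoping each product gives
\begin{equation}\label{eq:tele}
r_I-r_I^{(k)}=\sum_S\sum_{J\in S}f_{I,S}\,\bigl(r_J-r_J^{(k-1)}\bigr)\prod_{J'\in S,\,J'<J}r_{J'}\prod_{J'\in S,\,J'>J}r_{J'}^{(k-1)} .
\end{equation}
Since $\sum_S|S||f_{I,S}|\le1/3$, it follows that $|r_I-r_I^{(k)}|\le3^{-k}$. With shared randomness, $\Res_k(I)=\Res(I)$ whenever $T\le k$. Letting $k\to\infty$ gives $\bbE[\Res(I)]=r_I$.

\emph{Part (a).} Repeat the following trial until it accepts. Pick $a\in[q]$ uniformly and reject if it is not allowed. Otherwise let $I=(\tau,v,a)$, compute $X=\hat p_I+\eta\Res(I)$, and accept with probability $X/2$. This is a valid probability, since $0<p_0-9\eta/8\le X\le1+\eta\le2$. A trial accepts the spin $a$ with probability $p(\tau,v,a)/(2q)$, so the output has exactly the right distribution. Each trial accepts with probability $1/(2q)$, so $O(\log(1/\zeta))$ trials suffice except with probability $\zeta/2$. The step bound follows.

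\emph{Part (b).} Put $p_I^{(k)}=\hat p_I+\eta r_I^{(k)}$, computed by~\eqref{eq:iter}. That recursion is $1/3$-Lipschitz in the maximum norm on $[-1,1]$, so rounding errors do not build up. Let $\Err_0=\Res$. For $k\ge1$, let $\Err_k(I)$ choose a pair $(S,J)$ with $J\in S$ with probability $3|f_{I,S}|$, and return $0$ with the remaining probability. Given the pair, it returns
\[
\sgn(f_{I,S})\;\Err_{k-1}(J)\prod_{J'\in S,\,J'<J}\Res(J')\prod_{J'\in S,\,J'>J}\Res_{k-1}(J'),
\]
using independent calls. By~\eqref{eq:tele} and induction its mean is $3^k(r_I-r_I^{(k)})$, as required. In total it takes at most $k$ steps of its own and makes at most $kD+1$ calls to $\Res$ and its truncations.
\end{proof}

The hypothesis~\eqref{eq:infl} is also necessary for part (a). Suppose that an exact sampler inspects the pinning at no more than $C'$ vertices in expectation. Pinning a further vertex $u\ne v$ can change its output only if it inspects $u$. Hence $\Psi^\tau(v,u)\le\Pr[u\text{ is inspected}]$, and the total influence is at most $C'+1$.

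\section{Discussion and Applications}\label{sec:discuss}
\subsection{Applications to Partition Function Problems and Bayesian Inference}
Bounded total influence is known for the models in Table~\ref{tab:apps}~\cite{ALO,CLV20,CLV21,CFGZZ}. We recall short coupling arguments for it. The \emph{transport distance} between two distributions is the least expected Hamming distance over their couplings. Suppose that for all $\tau$, $v$ and allowed $a,a'$, the distributions $\Pi^{\tau+(v,a)}$ and $\Pi^{\tau+(v,a')}$ on $V\setminus\{v\}$ have transport distance at most $W$. This property is called coupling independence. It implies~\eqref{eq:infl} with $C=W+1$, because
\[
\Cov_{\Pi^\tau}(1[x_v=a],1[x_u=s])=\sum_{a'}p(\tau,v,a)\,p(\tau,v,a')\bigl[\Pi^{\tau+(v,a)}(x_u=s)-\Pi^{\tau+(v,a')}(x_u=s)\bigr].
\]
All four models are permissive, and for fixed parameters their weights can be rescaled into $\{0\}\cup[b,1]$.

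\paragraph{Counting colorings.} Changing the color of one neighbor changes the conditional distribution at a vertex by at most $1/(q-\Delta)$ in total variation. A stationary coupling of the two Glauber dynamics therefore has an expected number $W$ of disagreements with $W\le\frac\Delta{q-\Delta}(1+W)$. This bounds $W$ for $q>2\Delta$, the range considered in~\cite{HW}. For the wider range we use the theorem of~\cite{CFGZZ} that colorings are coupling independent, with a bound independent of $n$, for fixed $\Delta\ge3$ and $q\ge(11/6-\eps_0)\Delta$, where $\eps_0>0$ is an absolute constant.

\paragraph{Ising model.} Let $w(x)\propto\exp(\sum_{uv}J_{uv}x_ux_v+\sum_v\phi_vx_v)$ with $x_v=\pm1$ and $|J_{uv}|\le J$. Pinnings can be absorbed into the fields $\phi_v$. Let $W$ be the supremum of the transport distance between the conditionings $x_v=\pm1$, over all subgraphs of $G$, all fields, and all $v$ of degree at most $\Delta-1$. Flip the spin at $v$ as seen by one neighbor $u$ at a time. Each such change moves the marginal at $u$ by at most $\tanh J$ and preserves the law of the other spins given $x_u$. Hence $W\le(\Delta-1)\tanh J\,(1+W)$, which bounds $W$ when $(\Delta-1)\tanh J<1$. For $v$ of degree $\Delta$ the distance is at most $\Delta(1+W)$.

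\paragraph{Counting matchings.} Here the spins are the edges of a graph $H$, and $G$ is its line graph. Changing one pinned edge deletes at most two vertices from the remaining graph. Let $W$ be the largest transport distance caused by deleting one vertex $u$ from a subgraph of $H$. That vertex is matched with probability at most $\lambda\Delta/(1+\lambda\Delta)$. If it is unmatched the two laws agree. If it is matched to $u'$, they differ by that edge and by the deletion of $u'$. Thus $W\le\frac{\lambda\Delta}{1+\lambda\Delta}(1+W)$, so $W\le\lambda\Delta$.

\paragraph{Counting independent sets.} A pinning leaves the hard-core model on an induced subgraph $H$. Let $v$ have occupation probability $p$ and neighbors $u_1,\dots,u_d$ in $H$, and let $W(H,v)$ be the transport distance between its two conditionings. Put $H_i=H-v-u_1-\dots-u_{i-1}$, and let $p_i$ be the occupation probability of $u_i$ in $H_i$. Deleting the neighbors one at a time gives
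\[
\frac p{1-p}=\lambda\prod_i(1-p_i),\qquad W(H,v)\le\sum_ip_i\bigl(1+W(H_i,u_i)\bigr).
\]
Li, Lu and Yin~\cite{LLY} show that for $\lambda<\lambda_c(\Delta)$ there is $\gamma<1$ such that the first equation implies $\sqrt p\sum_i\sqrt{p_i}\le\gamma$ whenever $d\le\Delta-1$. The maximum $W^*$ of $\sqrt p\,(1+W(H,v))$ over such pairs $(H,v)$ therefore satisfies $W^*\le1+\gamma W^*$. Hence $W(H,v)\le\Delta/(1-\gamma)$ for every $v$.

For $\lambda>\lambda_c(\Delta)$, approximating $Z$ is NP-hard under randomized reductions~\cite{SS}. Unless $\mathrm{NP}\subseteq\mathrm{BQP}$, the quantum complexity of this problem thus jumps at $\lambda_c(\Delta)$ from nearly linear to superpolynomial.

\paragraph{Bayesian inference.} Suppose that the prior is an Ising model as in Table~\ref{tab:apps}, and that each spin is observed through its own noisy channel with bounded likelihood ratios. The data only shift the fields, and the bound above holds for all fields. So for every data set, the posterior can be qsampled with $\tilde O(n)$ gates. The evidence is a ratio of two partition functions and can be estimated with $\tilde O(n/\eps^{1-c})$ gates. Algorithm~\ref{alg:qsample} is unitary and clears its workspace, so it can also be run on a superposition of data sets.

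\subsection{Classical Consequences}
Theorem~\ref{thm:local} also improves classical counting, which should be kept in mind when measuring the quantum speedup.

\begin{corollary}
For admissible systems, $Z$ can be approximated to relative error $\eps$ deterministically in time $\poly(n/\eps)$. It can also be approximated with probability $2/3$ in randomized time $\tilde O(n\,(n/\eps^2)^{1-c'})$, where $c'=\ln9/\ln(9D)$.
\end{corollary}
\begin{proof}
Choose $x$ greedily and use~\eqref{eq:lnZ}. For the first claim take $k=\lceil\log_3(2n/\eps)\rceil$ and drop $\Theta$. For the second, average $s$ samples of each $Y_v$. The resulting estimate of $3^{-k}\Theta$ has variance at most $9^{-k}n/s$, so $s=\lceil100\,n\,9^{-k}/\eps^2\rceil$ suffices. The time is $\tilde O(nD^k+ns)$, and we take $k=\lfloor\log_{9D}(n/\eps^2)\rfloor$.
\end{proof}
The first claim extends~\cite{CFGZZ} from coupling independence to bounded total influence. The second carries the subquadratic bounds of~\cite{AFFGW,CCLZ} to all the ranges in Table~\ref{tab:apps}. The idea of combining a deterministic recursion with a sampled remainder, which we also used to get $c>0$ in Theorem~\ref{thm:count}, comes from~\cite{AFFGW}. Since $D$ is large, these classical bounds remain close to $n^2$, against $n$ for the quantum circuit.

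\subsection{Conclusion}
For admissible systems a qsample costs no more than a classical sample, up to logarithms. The same is true of a constant-accuracy estimate of the partition function. Harrow and Wei expected that schedule length and accuracy could not be improved much within simulated annealing. Our circuits get around both by using the locality of the model, which an annealing algorithm sees only through the spectral gap.

The results have three limitations. The constants grow through several exponentials in $q,\Delta,1/b$ and $C$, so the bounds are purely asymptotic and $c$ is tiny. The degree must be bounded, which leaves out matchings on general graphs. Finally,~\eqref{eq:infl} bounds the row sums of the influence matrix, whereas rapid mixing only needs a bound on its largest eigenvalue. Local samplers of constant cost do not exist without~\eqref{eq:infl}, so reaching nearly linear size under the eigenvalue condition would need a different method.

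\appendix
\section{Bounding Long-Range Influence}\label{app:tail}
We follow the covariances backwards along a random pinning process. This process is the coordinate localization of Chen and Eldan~\cite{CE}, and backward covariance estimates along it appear in~\cite{AKV}. As in~\cite{CLV21}, we use the fact that random pinning shatters a bounded-degree graph.

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Fix a pinning $\tau$ and a vertex $o$, and write $B_r=B_r(o)$. Let $(\tau_s)_{s\ge0}$ be the Markov chain that starts at $\tau$ and pins each free vertex at rate one, to a spin drawn from its current marginal. Write $\Psi_s=\Psi^{\tau_s}$.

For a pinning $\sigma$ and a free vertex $z$, the law of total covariance reads
\[
\Cov_{\Pi^\sigma}(f,g)=\bbE_{a}\Cov_{\Pi^{\sigma+(z,a)}}(f,g)+\sum_{a\text{ allowed}}\frac{\Cov_{\Pi^\sigma}(f,1[x_z=a])\,\Cov_{\Pi^\sigma}(1[x_z=a],g)}{p(\sigma,z,a)},
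\]
where $\bbE_a$ averages over the marginal at $z$. Put $L=q/p_0$. Taking $f$ and $g$ to be indicators of spins, we get for all $v,u$,
\[
\Psi^\sigma(v,u)\le\bbE_a\Psi^{\sigma+(z,a)}(v,u)+L\,\Psi^\sigma(v,z)\,\Psi^\sigma(z,u).
\]
Summing over $z$ gives a lower bound on the generator of the chain applied to $\Psi(v,u)$. By Dynkin's formula, for $s\le t$,
\begin{equation}\label{eq:dynkin}
\Psi_s(v,u)\le\bbE\Bigl[\Psi_t(v,u)+L\int_s^t\sum_z\Psi_{s'}(v,z)\Psi_{s'}(z,u)\,ds'\;\Big|\;\tau_s\Bigr].
\end{equation}

Define
\[
\psi_s(r,R)=\bbE\max_{v\in B_r}\sum_{u\notin B_R}\Psi_s(v,u).
\]
This is at most $C$ and is nonincreasing in $R$. Sum~\eqref{eq:dynkin} over $u\notin B_R$, and split the sum over $z$ at an intermediate radius $R'$. For $z\notin B_{R'}$, use $\sum_u\Psi(z,u)\le C$. For $z\in B_{R'}$, bound the sum over $u$ by its maximum over such $z$ and use $\sum_z\Psi(v,z)\le C$. Maximizing over $v\in B_r$ and taking expectations gives
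\begin{equation}\label{eq:gronwall}
\psi_s(r,R)\le\psi_t(r,R)+LC\int_s^t\bigl(\psi_{s'}(r,R')+\psi_{s'}(R',R)\bigr)\,ds' .
\end{equation}

Set $t=\ln(2\Delta)$. At time $t$ each vertex is free with probability at most $1/(2\Delta)$, independently of the others. By the Markov property of $\Pi$, we have $\Psi_t(v,u)=0$ unless a path of free vertices joins $v$ to $u$. A union bound over self-avoiding paths starting in $B_r$ gives, for $R\ge r$,
\begin{equation}\label{eq:perc}
\psi_t(r,R)\le C\,\Delta^{r+1}\,2^{-(R-r)} .
\end{equation}

We now claim that for all integers $m,r\ge0$ and every $\alpha>0$ there is an $R$, depending only on $m,r,\alpha$ and the constants, such that
\begin{equation}\label{eq:claim}
\psi_s(r,R)\le\alpha+C\,\frac{(2LC(t-s))^m}{m!}\qquad\text{for all }s\in[0,t].
\end{equation}
For $m=0$ any $R$ works. Assume the claim for $m$, and put $\alpha'=\alpha/(1+2LCt)$. Let $R'$ be the radius given for $(m,r,\alpha')$, and let $R$ be the radius given for $(m,R',\alpha')$. Enlarge $R$ until the right side of~\eqref{eq:perc} is at most $\alpha'$. Then~\eqref{eq:gronwall} gives
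\[
\psi_s(r,R)\le\alpha'+2LC\int_s^t\Bigl(\alpha'+C\frac{(2LC(t-s'))^m}{m!}\Bigr)ds'\le\alpha+C\,\frac{(2LC(t-s))^{m+1}}{(m+1)!},
\]
which is the claim for $m+1$.

Finally, take $s=r=0$ in~\eqref{eq:claim}, with $\alpha/2$ in place of $\alpha$, and take $m$ so large that the second term is at most $\alpha/2$. Since $\psi_0(0,R)=\sum_{u\notin B_R(o)}\Psi^\tau(o,u)$, the lemma follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AT} D.~Aharonov and A.~Ta-Shma. Adiabatic quantum state generation and statistical zero knowledge. STOC 2003.
\bibitem{AFFGW} K.~Anand, W.~Feng, G.~Freifeld, H.~Guo, and J.~Wang. Approximate counting for spin systems in sub-quadratic time. ICALP 2024.
\bibitem{AJ} K.~Anand and M.~Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. \emph{SIAM J. Comput.}, 51(4), 2022.
\bibitem{AKV} N.~Anari, F.~Koehler, and T.-D.~Vuong. Trickle-down in localization schemes and applications. STOC 2024.
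\bibitem{ALO} N.~Anari, K.~Liu, and S.~Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. FOCS 2020.
\bibitem{Beals} R.~Beals, S.~Brierley, O.~Gray, A.~W.~Harrow, S.~Kutin, N.~Linden, D.~Shepherd, and M.~Stather. Efficient distributed quantum computing. \emph{Proc. R. Soc. A}, 469, 2013.
\bibitem{CCLZ} X.~Chen, Z.~Chen, K.~Liu, and X.~Zhang. Subquadratic counting via perfect marginal sampling. Preprint, 2026.
\bibitem{CFGZZ} X.~Chen, W.~Feng, H.~Guo, X.~Zhang, and Z.~Zou. Deterministic counting from coupling independence. arXiv:2410.23225.
\bibitem{CE} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS 2022.
\bibitem{CLV20} Z.~Chen, K.~Liu, and E.~Vigoda. Rapid mixing of Glauber dynamics up to uniqueness via contraction. FOCS 2020.
\bibitem{CLV21} Z.~Chen, K.~Liu, and E.~Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. STOC 2021.
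\bibitem{CH} A.~Cornelissen and Y.~Hamoudi. A sublinear-time quantum algorithm for approximating partition functions. SODA 2023, arXiv:2207.08643.
\bibitem{GMC} Y.~Ge, A.~Moln\'ar, and J.~I.~Cirac. Rapid adiabatic preparation of injective projected entangled pair states and Gibbs states. \emph{Phys. Rev. Lett.}, 116:080503, 2016.
\bibitem{GAW} A.~Gily\'en, S.~Arunachalam, and N.~Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. SODA 2019, arXiv:1711.00465.
\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H.~Low, and N.~Wiebe. Quantum singular value transformation and beyond. STOC 2019, arXiv:1806.01838.
\bibitem{GR} L.~Grover and T.~Rudolph. Creating superpositions that correspond to efficiently integrable probability distributions. arXiv:quant-ph/0208112.
\bibitem{HTS} Y.~Hamoudi, A.~Tanasa, and S.~Teganahally Sridhara. Quantum sampling of random spanning trees via amortized data structures. arXiv:2609.40314.
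\bibitem{HW} A.~W.~Harrow and A.~Y.~Wei. Adaptive quantum simulated annealing for Bayesian inference and estimating partition functions. SODA 2020, arXiv:1907.09965.
\bibitem{KO} M.~S.~Keane and G.~L.~O'Brien. A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.}, 4(2), 1994.
\bibitem{Kitaev} A.~Yu.~Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.
\bibitem{LLY} L.~Li, P.~Lu, and Y.~Yin. Correlation decay up to uniqueness in spin systems. SODA 2013.
\bibitem{LWY} H.~Liu, C.~Wang, and Y.~Yin. Local Gibbs sampling beyond local uniformity. arXiv:2502.10795.
\bibitem{McKean} H.~P.~McKean. Application of Brownian motion to the equation of Kolmogorov--Petrovskii--Piskunov. \emph{Comm. Pure Appl. Math.}, 28, 1975.
\bibitem{Mon} A.~Montanaro. Quantum speedup of Monte Carlo methods. \emph{Proc. R. Soc. A}, 471, 2015.
\bibitem{NO} H.~N.~Nguyen and K.~Onak. Constant-time approximation algorithms via local improvements. FOCS 2008.
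\bibitem{ORR} M.~Ozols, M.~Roetteler, and J.~Roland. Quantum rejection sampling. \emph{ACM Trans. Comput. Theory}, 5(3), 2013.
\bibitem{SS} A.~Sly and N.~Sun. Counting in two-spin models on $d$-regular graphs. \emph{Ann. Probab.}, 42(6), 2014.
\bibitem{SVV} D.~\v{S}tefankovi\v{c}, S.~Vempala, and E.~Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. \emph{J. ACM}, 56(3), 2009.
\bibitem{WA} P.~Wocjan and A.~Abeyesinghe. Speedup via quantum sampling. \emph{Phys. Rev. A}, 78:042336, 2008.
\bibitem{Zalka} C.~Zalka. Efficient simulation of quantum systems by quantum computers. \emph{Proc. R. Soc. A}, 454, 1998.
\bibitem{Zhang} R.~Zhang. Improved upper and lower bounds for quantum convex-body volume estimation. arXiv:2610.04987.
\end{thebibliography}

\end{document}
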